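# The Price of an Agent's Own Privacy in Decentralized Online Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local differential privacy constrains the messages that an agent sends, but not the iterate that it keeps. We determine how much accuracy this iterate loses to the agent's own privacy budget. We consider a fixed number of agents with different data distributions, and smooth losses on $\mathbb R^n$, $n\ge2$, with bounded gradients at the origin and a global minimizer in the unit ball. The budgets $\epsilon_j\le1$ are pure and cover the infinite horizon, and message sizes are unrestricted. Let $\rho_j=\min\{1,n/(\epsilon_jT)\}$ and $\rho_{-i}=\max_{j\ne i}\rho_j$. For a strongly convex global objective with fixed modulus, the minimax root-mean-square error of agent $i$ at time $T$ has order $T^{-1/2}+\rho_{-i}+\rho_i\rho_{-i}^{1/n}$, uniformly in $n$. For convex local objectives in fixed dimension, its minimax excess risk has order $T^{-1/2}+\rho_{-i}+\rho_i^{1-2/n}\rho_{-i}^{2/n}$, up to a factor $\log^2T$. The lower bounds cover all interactive algorithms. Any estimate computed from the messages alone has error at least of order $\rho_i$, so the most private agent can be polynomially more accurate than every such estimate.**

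***Index Terms*—Decentralized stochastic optimization, local differential privacy, unequal privacy budgets, minimax lower bounds.**

## I. Introduction

In decentralized stochastic optimization, $m$ agents observe separate data streams and exchange messages in order to solve

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1m\sum_{j=1}^mf_j(\theta),\qquad f_j(\theta)=\mathbb E_{\xi\sim\mathcal D_j}[l(\theta,\xi)].\tag{1}$$

The distributions $\mathcal D_j$ may differ, so the minimizer $\theta^*$ depends on every agent.

Chen and Wang [1] study (1) under local differential privacy (LDP). Each agent chooses its own budget $\epsilon_j$, and this budget covers an infinite stream. Accuracy is measured at the internal iterate $\theta_t^i$, of which only a noisy copy is sent. They obtain mean-square error $O(T^{-\beta})$ with $\beta<1/2$ for strongly convex objectives. For convex and nonconvex objectives, they obtain the rate $O(T^{-(1-v)})$ with $v>1/2$. Their privacy–accuracy tradeoff, stated for nonconvex objectives in [1, Corollary 1], charges every agent a factor $1/\min_j\epsilon_j^2$.

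This formulation raises a question: must the most private agent pay for its own budget? That agent sees its data exactly, but it needs to know the other objectives near $\theta^*$. The location of $\theta^*$ depends on its data, so it cannot tell the others exactly where to look.

Known optimality results concern different settings. The rates in [2], [3] are for a common approximate-privacy budget and a model computed by a server. Unequal budgets are treated in [4] for estimating a common regression function from the messages, and in [5] for vertically partitioned linear regression. Outputs that depend freely on their owner's data appear in joint and billboard privacy [6], [7], and in multiparty computation with one private bit per party [8].

The closest idea to our lower bound is the indexed mean estimation problem of Aliakbarpour et al. [9]. There, a public output that hides a user's index must describe most coordinates. We combine this idea with the information bound for two-party pure privacy [10] and with packing arguments [11].

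On the algorithmic side, noninteractive private approximations of a loss function appear in [12], [13]. We use multiscale noise as in [14], [15], and the small sensitivity of gradient differences as in [16]. The exponent $1/n$ also occurs for private synthetic data [15].

In this paper, we determine how the two budgets interact. To our knowledge, the resulting rates are new. Under the smoothness and normalization assumptions of Sec. II, and for fixed $m$, the contributions are as follows.

- For strongly convex $F$ with fixed modulus, agent $i$'s own budget contributes $\rho_i\rho_{-i}^{1/n}$ to its root-mean-square error. The upper and lower bounds match without logarithmic factors, uniformly in $n\ge2$.
- For convex $f_j$ and fixed $n\ge2$, it contributes $\rho_i^{1-2/n}\rho_{-i}^{2/n}$ to the excess risk, up to a factor $\log^2T$.
- An agent with budget zero still converges when the other budgets are positive. For this agent we also find the minimax squared gradient norm without convexity. It has order $\rho_{-i}^{2/n}$.

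Sec. II gives the model and Sec. III the algorithms. Sec. IV states the upper and lower bounds, Sec. V proves privacy, and Sec. VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $e_k$ is the $k$th coordinate vector. For a random vector $X$, we write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A hat marks an empirical average over the data in use. The constant $C$ may change between occurrences.

## II. Preliminaries and Problem Formulation

### A. Local differential privacy

At each time $t\ge1$, every agent receives one data point. The agents then speak in turn for a prescribed finite number of rounds. Each message is a function of the sender's data, its independent random seed, and earlier messages. The transcript $\Pi_T$ consists of all messages up to time $T$.

The iterate $\theta_T^i$ is any function of $\Pi_T$ and of agent $i$'s data and seed. It is not transmitted. We treat messages as broadcasts, which a connected network can implement by relaying. The budgets are public.

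**Definition 1.** *An algorithm is LDP with budgets $\epsilon_1,\dots,\epsilon_m$ if the following holds for every $j$, every $T$, and every possibly adaptive behavior of the other agents. Replacing one data point of agent $j$ changes the probability of any event determined by $\Pi_T$ by a factor of at most $e^{\epsilon_j}$.*

This is the interactive form of [1, Definition 2]. We use the following standard facts. The sensitivity of a statistic is its largest change when one data point is replaced.

**Lemma 1** ([11], [17], [18])**.**

*(i) Let a statistic in $\mathbb R^N$ have sensitivity at most $\Delta$ in a norm $\|\cdot\|_*$. Adding noise $W$ with density proportional to $e^{-\epsilon\|w\|_*/\Delta}$ is $\epsilon$-private. The variable $\|W\|_*$ is Gamma distributed with shape $N$ and scale $\Delta/\epsilon$. Hence its $L^4$ norm is at most $3N\Delta/\epsilon$, and it exceeds $2(N+a)\Delta/\epsilon$ with probability at most $e^{-a}$.*

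*(ii) Given $N$ scores of sensitivity at most $\Delta$, the exponential mechanism selects one $\epsilon$-privately. With probability at least $1-e^{-a}$, the selected score is within $2\Delta(\ln N+a)/\epsilon$ of the minimum.*

*(iii) For adaptively chosen releases with prescribed budgets and data subsets, the budget spent on a data point is at most the sum of the budgets of the releases that use it.*

### B. Decentralized online stochastic optimization

Throughout, $m,n\ge2$ and $0\le\epsilon_j\le1$. All data points are independent, and those of agent $j$ have law $\mathcal D_j$.

**Assumption 1.** *Every $l(\cdot,\xi)$ is $1$-smooth and satisfies $\|\nabla l(0,\xi)\|\le1$. The function $F$ has a global minimizer $\theta^*\in\mathbb B$.*

We combine this with one of the next two assumptions.

**Assumption 2.** *$F$ is $\mu$-strongly convex for a known $\mu\in(0,1/2]$.*

**Assumption 3.** *Every $f_j$ is convex.*

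**Remark 1.** We bound gradients only at the origin, because a strongly convex function cannot have a bounded gradient on $\mathbb R^n$. Unlike [1], we use a known bound on $\|\theta^*\|$, and our convex case requires convex local objectives. Individual losses may be nonconvex in both cases.

Put

$$\rho_j=\min\Big\{1,\frac n{\epsilon_jT}\Big\},\qquad \rho_{-i}=\max_{j\ne i}\rho_j,\qquad \rho=\max_j\rho_j,$$

with $\rho_j=1$ when $\epsilon_j=0$. Then $\rho_j\ge1/T$ and $\epsilon_jT\rho_j\le n$. The two rates are

$$R_i^{\rm sc}=T^{-1/2}+\rho_{-i}+\rho_i\rho_{-i}^{1/n},\qquad R_i^{\rm c}=T^{-1/2}+\rho_{-i}+\rho_i^{1-2/n}\rho_{-i}^{2/n}.\tag{2}$$

For independent centered vectors with $\|X_k\|\le b$, Pinelis' inequality [19] gives

$$\mathbb P\Big[\Big\|\frac1N\sum_{k=1}^NX_k\Big\|\ge a\Big]\le2e^{-Na^2/(2b^2)}.\tag{3}$$

A *private gradient* at $y\in2\mathbb B$, from $N$ data points and with budget $\epsilon$, is the empirical gradient plus the Euclidean noise of Lemma 1(i) with $\Delta=6/N$. If $\epsilon N\le n$, it is defined to be zero instead. When $y$ is independent of these data points, (3) bounds the $L^4$ error relative to the population gradient by

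$$C\big(N^{-1/2}+\min\{1,n/(\epsilon N)\}\big),\tag{4}$$

with an absolute constant $C$.

## III. Locally Differentially Private Algorithm Design

Both algorithms first locate $\theta^*$ publicly, as accurately as the smallest budget allows. Each agent then describes its objective on the remaining region. Finally, each agent combines the others' descriptions with its own data.

The stream is divided into epochs. Epoch $k\ge0$ has three blocks of $2^k$ points per agent. The algorithm runs on these blocks at the end of the epoch, and its output is kept until the next epoch ends. The initial iterate is zero.

At time $T\ge3$, the last completed epoch has block size between $T/12$ and $T$. This changes (2) by at most an absolute factor. It therefore suffices to describe and analyze one epoch with block size $T$.

### A. Strongly convex objectives

**Lemma 2.** *Under Assumption 1, fix a ball $B=c+r\mathbb B$ and a budget $\epsilon\in[0,1]$, and put $\varrho=\min\{1,n/(\epsilon T)\}$. From $T$ data points, agent $j$ can release $\epsilon$-privately a finitely valued map $V:B\to\mathbb R^n$, called a chart, such that*

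$$\mathbb E\sup_{\theta\in B}\|V(\theta)-\nabla f_j(\theta)+\nabla f_j(c)\|^2\le Cr^2\varrho^{2/n},$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix A. □

**Algorithm 1** (one epoch, strongly convex case)

Set $r=T^{-1/2}+\rho$, $\gamma=1-\mu/2$, $T_k=\lfloor(1-\gamma)\gamma^kT\rfloor$, and $K=\min\{k\ge0:T_k=0\}$.

1. Start from $c=0$. For $k=K-1,\dots,0$, each agent $j$ releases a private gradient at $c$, from $T_k$ unused points of block 1 and with budget $\epsilon_j$. After each round, subtract the average of these gradients from $c$ and project onto $\mathbb B$.
2. Each agent $j$ releases a private gradient $g_j$ at the final $c$, from block 2 and with budget $\epsilon_j$.
3. Let $\bar s$ be the least nonnegative integer with $2^{\bar s}r\ge2$. For $0\le s\le\bar s$, each agent $j$ releases a chart $V_{j,s}$ on $B_s=c+2^sr\mathbb B$, from block 3 and with budget $2^{-s-1}\epsilon_j$.
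4. Without transmitting anything, agent $i$ recomputes its own $g_i$ and $V_{i,s}$ with budget $1$. It forms $g=\frac1m\sum_jg_j$ and $V_s=\frac1m\sum_jV_{j,s}$.
5. Agent $i$ takes the least $s\le\bar s$ with $2^sr\ge2\|g\|/\mu$, or $s=\bar s$ if there is none. It keeps a minimizer of $\|g+V_s(\theta)\|$ over $B_s$.

### B. Convex objectives

In this subsection, constants may depend on $m$ and $n$. Put

$$\ell=\ln(eT),\quad \tau=\sqrt{\ell/T},\quad \sigma_j=\rho_j\ell^2,\quad \omega=\frac1{4n},$$

$$\delta=\min\{1,C_0(\tau+\max_j\sigma_j)\},\qquad M=C_1\delta.$$

The constants $C_0,C_1\ge1$ are chosen sufficiently large, in this order. Without strong convexity, the near-optimal region can be long and thin, so we locate it with an ellipsoid.

**Lemma 3.** *Under Assumptions 1 and 3, the agents can use one block and budgets $\epsilon_j/4$ to compute a public vector $c$ and an invertible matrix $A$. These always satisfy $\|c\|\le2$ and $\|Ae_k\|\le8n$ for all $k$. With probability at least $1-C/T$,*

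$$\theta^*\in c+A\mathbb B,\qquad \|A^\top\nabla F(c\pm\omega Ae_k)\|\le C\delta\quad(1\le k\le n).\tag{5}$$

*Proof.* See Appendix C. □

The local objectives can still be steep on parts of this ellipsoid. The next lemma supplies upper and lower approximations that tolerate this. Let $\mathcal U$ be the class of continuous convex functions $u:\mathbb B\to[0,\infty)$ with $u\le M$ on $(\omega/\sqrt n)\mathbb B$.

**Lemma 4.** *For $\eta\in(0,1]$, there is a family $\mathcal F_\eta$ of at most $\exp(C\eta^{-n/2})$ pairs $(\phi^-,\phi^+)$, with $C$ independent of $M$, that has the following properties.*

*(i) Every $u\in\mathcal U$ satisfies $\phi^-\le u\le\phi^+$ for some pair.*

*(ii) Each $\phi^-$ is bounded. Each $\phi^+:\mathbb B\to[0,\infty]$ is lower semicontinuous and finite at zero.*

*(iii) If $\phi^-(x)<3M$ and $\eta\le\eta'\le1$, then $\phi^+((1-\eta')x)\le\phi^-(x)+2M\eta'$.*

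*Proof.* By scaling, take $M=1$. Put $\omega'=\omega/\sqrt n$. The convex body

$$D_u=\{(x,y):x\in\mathbb B,\ u(x)\le y\le3\}$$

lies in $\mathbb B\times[0,3]$ and contains the ball of radius $\omega'$ about $o=(0,2)$.

Bronshtein's theorem [20] states that the nonempty compact convex subsets of a bounded set in $\mathbb R^{n+1}$ can be partitioned into $\exp(Ca^{-n/2})$ classes of Hausdorff diameter at most $a$. Apply it with $a=\eta\omega'$ to partition $\mathcal U$. For each nonempty class, let $\phi^-$ and $\phi^+$ be its pointwise infimum and supremum. Properties (i) and (ii) follow.

For $u,v$ in one class,

$$D_u-o\subset(D_v-o)+\eta(D_v-o)=(1+\eta)(D_v-o).$$

Since $(1-\eta')(1+\eta)\le1$, we get $o+(1-\eta')(D_u-o)\subset D_v$. Applying this to $(x,u(x))$ gives $v((1-\eta')x)\le u(x)+2\eta'$ whenever $u(x)\le3$. Taking the supremum over $v$ and the infimum over these $u$ proves (iii). □

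Let $I_k$ be multilinear interpolation on the grid of mesh $2^{-k}$ in $Q=[-1,1]^n$, and let $I_{-1}=0$. Define

$$u_j(x)=f_j(c+Ax)-f_j(c)-\langle\nabla f_j(c),Ax\rangle,$$

and define $\hat u_j$ in the same way from $\hat f_j$.

**Algorithm 2** (one epoch, convex case; only one block is used)

1. Compute $c$ and $A$ by Lemma 3.
2. Each agent $j$ with $\sigma_j<1$ lets $h_j=2^{-K_j}$ be the smallest power of two that is at least $(\sigma_j/\delta)^{1/n}$. It makes three releases, each with budget $\epsilon_j/4$.
   - (a) It releases a private gradient $g_j$ at $c$.
   - (b) For $0\le k\le K_j$, it releases the values of $\hat u_j-I_{k-1}\hat u_j$ on the grid of mesh $2^{-k}$. It uses Lemma 1(i) in the maximum norm and splits the budget equally among the levels. Let $P_j$ be the sum of the interpolants of these noisy tables.
   - (c) Put $w_j=P_j+\hat u_j-I_{K_j}\hat u_j$. It releases a pair $(\phi_j^-,\phi_j^+)\in\mathcal F_{h_j^2}$, selected by the exponential mechanism with score $\sup_{\mathbb B}\max\{0,\phi^--w_j,w_j-\phi^+\}$.
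3. If $\sigma_j\ge1$ for some $j\ne i$, agent $i$ keeps zero. Otherwise it keeps $c+A\hat x$, where $\hat x$ minimizes over $\mathbb B$ the function

$$H(x)=\hat f_i(c+Ax)-\hat f_i(c)+\sum_{j\ne i}\big(\langle g_j,Ax\rangle+\phi_j^+(x)\big).$$

**Remark 2.** Step 2(c) searches a very large family. We make no claim that Algorithm 2 is computationally efficient.

## IV. Optimization Accuracy and Convergence Speed Analysis

### A. Optimization accuracy analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every agent $i$ and every time $T\ge1$,*

$$\mathbb E\|\theta_T^i-\theta^*\|^2\le C\,(R_i^{\rm sc})^2,$$

*where $C$ depends only on $\mu$.*

*Proof.* See Appendix B. □

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 satisfies, for every agent $i$ and every time $T\ge1$,*

$$\mathbb E[F(\theta_T^i)-F(\theta^*)]\le C\ln^2(eT)\,R_i^{\rm c},$$

*where $C$ depends only on $m$ and $n$.*

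*Proof.* See Appendix D. □

The next theorem matches these bounds. It applies even to algorithms designed for one agent and one known horizon.

**Theorem 3.** *There is $c_m>0$, depending only on $m$, with the following property. Fix $n$, $T$, the budgets, and an agent $i$. There is a convex loss on a finite data domain such that, for every LDP algorithm:*

*(i) Some distributions satisfy Assumptions 1 and 2 with $\mu=1/2$, and make both $\mathbb E\|\theta_T^i-\theta^*\|^2$ and $\mathbb E\|\nabla F(\theta_T^i)\|^2$ at least $c_m(R_i^{\rm sc})^2$.*

*(ii) Some distributions satisfy Assumptions 1 and 3, and give $\mathbb E[F(\theta_T^i)-F(\theta^*)]\ge c_mR_i^{\rm c}$.*

*(iii) For an estimate computed from $\Pi_T$ alone, both statements hold with $T^{-1/2}+\rho$ in place of $R_i^{\rm sc}$ and $R_i^{\rm c}$.*

*Proof.* See Appendix E. □

Part (iii) is a standard packing bound, included for comparison. The new part of the lower bound is the last term of each rate in (2).

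### B. Discussion on convergence speed

The last terms in (2) can dominate only for the agent with the smallest budget. In the strongly convex case, that agent can disclose the location of $\theta^*$ to within about $\rho_i$. The others can describe a ball of this radius at relative resolution $\rho_{-i}^{1/n}$. The two gains multiply.

For example, take $n=4$ and $\epsilon_i=T^{-3/4}$, with all other budgets equal to one. Every estimate based on the transcript has worst-case mean-square error $\Omega(T^{-1/2})$. The same would hold for agent $i$ if its budget were zero. Algorithm 1 gives agent $i$ the nonprivate order $1/T$.

More generally, fix $n\ge3$ and positive budgets for the other agents. Then agent $i$ can attain mean-square error $O(1/T)$ exactly when $\epsilon_i=\Omega(T^{-1/2-1/n})$. An estimate based on the transcript needs $\epsilon_i=\Omega(T^{-1/2})$.

**Corollary 1.** *Fix $m$, let $\epsilon_i=0$, and let Assumption 1 hold. The minimax errors of agent $i$ have the following orders.*

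*(i) Under Assumption 2 with fixed $\mu$, the mean-square error has order $\rho_{-i}^{2/n}$.*

*(ii) Under Assumption 3 with fixed $n$, the excess risk has order $T^{-1/2}+\rho_{-i}^{2/n}$, up to a factor $\ln^2(eT)$.*

*(iii) Without convexity, the expected squared gradient norm has order $\rho_{-i}^{2/n}$.*

*Proof.* Put $\rho_i=1$ in Theorems 1–3 and use $\rho_{-i}^{2/n}\ge1/T$. This gives everything except the upper bound in (iii).

For that bound, run Steps 2–5 of Algorithm 1 with $c=0$ and the single ball $\mathbb B$. Let $Z=\sup_{\mathbb B}\|g+V-\nabla F\|$. Since $\nabla F$ vanishes at $\theta^*\in\mathbb B$, the gradient at the output has norm at most $2Z$. Lemma 2 and (4) give $\mathbb EZ^2\le C\rho_{-i}^{2/n}$. □

Suppose the other budgets are fixed and positive. Then perfect privacy leaves an agent's own convergence exponent unchanged when $n=2$ in the strongly convex case, and when $n\le4$ in the convex case. In all larger dimensions it worsens the exponent.

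The results also apply to the empirical objective that is tracked in [1].

**Corollary 2.** *Fix a horizon $T$ and allow arbitrary datasets of $T$ points per agent. Let $f_j$ and $F$ be the empirical objectives, and impose the assumptions on them. Then the upper bounds of Theorems 1 and 2 are attainable under LDP, and Theorem 3 holds, with all terms $T^{-1/2}$ removed.*

*Proof.* In Algorithm 1, replace each release from $N$ points with budget $\epsilon$ by a release from all $T$ points with budget $\epsilon N/(3T)$. The budgets sum to at most $\epsilon_j$. The noise bounds change by constant factors, and there is no sampling error. Take $r=\rho$. In Algorithm 2, take $\tau=0$. In both proofs, the remaining terms of order $1/T$ are absorbed by $\rho_{-i}$.

For the lower bound, round every $\rho_j$ down to a multiple of $1/T$, which loses at most a factor of two. In Steps 1 and 2 of Appendix E, replace a special point of probability $p$ by exactly $pT$ copies of it. Lemma 5 covers this case. □

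## V. Local Differential Privacy Analysis

**Theorem 4.** *Let the loss satisfy the bounds in Assumption 1. Then Algorithms 1 and 2 are LDP with budgets $\epsilon_1,\dots,\epsilon_m$ over the infinite horizon.*

*Proof.* Each data point belongs to one epoch. In Algorithm 1, it enters either at most one private gradient or a collection of charts with total budget at most $\epsilon_j$. The gradient queries lie in $\mathbb B$ whatever messages are received. Steps 4 and 5 affect no message.

In Algorithm 2, the bounds on $c$ and $A$ hold whatever messages are received. Hence $\hat u_j$ is an average of $T$ functions $v$ that are $C$-smooth and bounded by $C$ on $Q$. The operator $I_k$ reproduces affine functions and takes convex combinations of the values at the corners of a cell. Taylor's inequality therefore gives

$$\sup_Q|v-I_kv|\le C4^{-k}\qquad(k\ge-1).$$

Thus the table at level $k$ has sensitivity at most $C4^{-k}/T$. Given the released $P_j$, each score has sensitivity at most $Ch_j^2/T$. The mechanisms are calibrated to these values. Localization and the three releases each spend at most $\epsilon_j/4$, so Lemma 1(iii) completes the proof. □

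## VI. Conclusions

For smooth problems with a fixed number of agents, we have determined the cost of an agent's own privacy budget. The bounds match up to constants for a fixed strong convexity modulus. For convex local objectives in fixed dimension, they match up to a squared logarithm. We have not determined the sharp dependence on $m$ and $\mu$. The rate when only $F$ is convex, and the nonconvex rate for general budgets, are also not settled here.

## Appendix

### A. Proof of Lemma 2

Let $K$ be the largest positive integer with $(3\cdot2^K)^n\varrho\le1$, or zero if there is none. In both cases $2^{-K}\le6\varrho^{1/n}$. If $K=0$, take $V=0$, whose error is at most $r$. Assume now that $K\ge1$, so that $\varrho=n/(\epsilon T)$.

Let $\mathcal N_0=\{c\}$. For $1\le k\le K$, let $\mathcal N_k\subset B$ be an $r2^{-k}$-net of size at most $(3\cdot2^k)^n$. Give each $x\in\mathcal N_k$ a parent $x'\in\mathcal N_{k-1}$ with $\|x-x'\|\le r2^{1-k}$.

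At level $k$, release the table

$$\big(\nabla\hat f_j(x)-\nabla\hat f_j(x')\big)_{x\in\mathcal N_k}$$

by Lemma 1(i), measuring a table by the largest Euclidean norm of an entry. Its sensitivity is at most $r2^{2-k}/T$. Use the budget $\frac\epsilon42^{-(K-k)/2}$. These budgets sum to less than $\epsilon$.

Define $V(\theta)$ by summing the released entries along the chain of parents from a nearest point of $\mathcal N_K$. The exact population entries telescope, so there are three sources of error.

The discretization error is at most $r2^{-K}$.

Since $\varrho|\mathcal N_k|\le2^{-n(K-k)}$, the noise at level $k$ has $L^2$ norm at most

$$48\varrho|\mathcal N_k|\,r2^{-k}2^{(K-k)/2}\le48\,r2^{-K}2^{-(K-k)(n-3/2)}.$$

For $n\ge2$, these terms sum to at most $Cr2^{-K}$.

By (3) and a union bound, the sampling error at level $k$ has $L^2$ norm at most $Cr2^{-k}\sqrt{nk/T}$. These terms sum to at most $Cr\sqrt{n/T}\le Cr\sqrt\varrho\le Cr\varrho^{1/n}$. □

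### B. Proof of Theorem 1

Constants here depend only on $\mu$.

*Localization.* The map $\theta\mapsto\theta-\nabla F(\theta)$ is a $(1-\mu)$-contraction that fixes $\theta^*$. Projection onto $\mathbb B$ does not increase the distance to $\theta^*$.

For $k<K$, we have $T_k\ge(1-\gamma)\gamma^kT/2$. By (4), the gradient error in the round with index $k$ has $L^4$ norm at most $C\gamma^{-k}r$. That round is followed by $k$ contractions. Also, $(1-\mu)^K\le\gamma^K<2/(\mu T)$. Hence

$$\|c-\theta^*\|_{L^4}\le(1-\mu)^K+Cr\sum_{k\ge0}\Big(\frac{1-\mu}\gamma\Big)^k\le Cr.\tag{6}$$

*The final selection.* Define

$$Z=\|g-\nabla F(c)\|,\qquad Z_s=\sup_{B_s}\|V_s-\nabla F+\nabla F(c)\|.$$

We claim that the minimum in Step 5 is at most $Z+Z_s$. If $\theta^*\in B_s$, evaluate at $\theta^*$. Otherwise $s<\bar s$, because $B_{\bar s}\supset\mathbb B$. Then

$$2\|g\|\le\mu2^sr<\mu\|c-\theta^*\|\le\|\nabla F(c)\|\le\|g\|+Z.$$

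Thus $\|g\|<Z$, and evaluating at $c$ proves the claim. The output $\theta$ therefore satisfies

$$\mu\|\theta-\theta^*\|\le\|\nabla F(\theta)\|\le2(Z+Z_s).\tag{7}$$

*Moments.* Agent $i$ uses budget $1$ for its own contributions, and $\min\{1,n/T\}\le\rho_{-i}$. So (4) gives

$$\|Z\|_{L^4}\le C(T^{-1/2}+\rho_{-i})\le Cr.$$

The selected scale obeys

$$2^s\le1+\frac{4\|g\|}{\mu r}\le1+\frac{4(\|c-\theta^*\|+Z)}{\mu r}.$$

With (6), this gives $\mathbb E16^s\le C$.

Both $c$ and $s$ are independent of block 3 and of the chart noise. Conditioning on them and applying Lemma 2 yields

$$\mathbb EZ_s^2\le C\,\mathbb E\big[4^sr^2(2^{s+1}\rho_{-i})^{2/n}\big]\le Cr^2\rho_{-i}^{2/n}.$$

Insert these bounds in (7), and use $r\le T^{-1/2}+\rho_{-i}+\rho_i$. □

### C. Proof of Lemma 3

Put $R=2+8n^2$. Apply (3) on a $1/T$-net of $R\mathbb B$ and use smoothness between net points. With probability at least $1-1/T$,

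$$\max_j\sup_{R\mathbb B}\|\nabla\hat f_j-\nabla f_j\|\le C\tau.\tag{8}$$

If $\delta=1$, return $c=0$ and $A=2I$ without using any data. Then (5) holds.

Otherwise, we use the shallow-cut ellipsoid method. The fact needed from [21, Sec. 3.3] is the following. For a unit vector $a$, the set $\{x\in\mathbb B:\langle a,x\rangle\le1/(2n)\}$ lies in an ellipsoid of volume at most $\kappa_n\operatorname{vol}(\mathbb B)$, where $\kappa_n<1$.

Start with $c=0$ and $A=2I$. Choose a positive integer $J=O(\ell)$ with $\kappa_n^J<(2T)^{-n}$. In each of at most $J$ rounds, examine the $2n$ points $y=c\pm\omega Ae_k$.

- If some $y$ has $\|y\|>2$, put $v=y$.
- Otherwise, every agent releases a private gradient at each $y$, with budget $\epsilon_j/(8nJ)$. Let $v_y$ be their average. If $\|A^\top v_y\|\le5\delta/\omega$ for all $y$, stop and return $(c,A)$. If not, put $v=v_y$ for a violating point $y$.

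In a round that does not stop, put $a=A^\top v/\|A^\top v\|$. Replace $c+A\mathbb B$ by the smaller ellipsoid containing $\{c+Ax:x\in\mathbb B,\ \langle a,x\rangle\le2\omega\}$. If no round stops, return $(0,2I)$.

At a stop, all test points lie in $2\mathbb B$. This gives $\|c\|\le2$ and $\|Ae_k\|\le2/\omega=8n$.

By (8), Lemma 1(i), and a union bound, with probability at least $1-C/T$ every query satisfies

$$\|v_y-\nabla F(y)\|\le C(\tau+\max_j\sigma_j).$$

Choose $C_0$ so that the right side is at most $\delta$. We work on this event.

We show that every cut retains the ball $\theta^*+\delta\mathbb B\subset2\mathbb B$. Let $\theta=c+Ax$ belong to this ball. For the first kind of cut, $\langle v,\theta-y\rangle\le0$. For the second kind, convexity and smoothness give

$$\langle v,\theta-y\rangle\le F(\theta)-F(y)+4\delta\le\delta^2/2+4\delta\le5\delta<\omega\|A^\top v\|.$$

In both cases $\langle v,y-c\rangle\le\omega\|A^\top v\|$, so $\langle a,x\rangle\le2\omega$.

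Since $\delta\ge1/T$, the choice of $J$ rules out $J$ cuts. The procedure therefore stops, with $\theta^*\in c+A\mathbb B$. At every test point,

$$\|A^\top\nabla F(y)\|\le5\delta/\omega+\|A\|\delta\le C\delta.\qquad\square$$

### D. Proof of Theorem 2

If $\sigma_j\ge1$ for some $j\ne i$, the result follows from $F(0)-F(\theta^*)\le1/2$. Assume otherwise.

We always have $c+AQ\subset R\mathbb B$, so the excess risk is bounded by $C$. Events of probability $C/T$ therefore contribute at most $C/T$. We may assume (5) and (8). We may also assume all the tail bounds of Lemma 1 with $a=C\ell$.

*Step 1: The local objectives are nearly affine near the center.* Write $\theta^*=c+Ax^*$, where $x^*\in\mathbb B$. Put $p=A^\top\nabla F(c)$ and

$$G(x)=m\big(F(c+Ax)-F(c)\big)=m\langle p,x\rangle+\sum_ju_j(x).$$

By convexity, $p_k$ lies between the $k$th coordinates of the two vectors $A^\top\nabla F(c\pm\omega Ae_k)$. Thus $\|p\|\le C\delta$. Convexity and (5) also give $G(\pm\omega e_k)\le C\delta$, and optimality gives $G(x^*)\le0$.

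Each $u_j$ is nonnegative by Assumption 3. Hence each is at most $C\delta$ at $x^*$ and at the points $\pm\omega e_k$. The convex hull of the latter points contains $(\omega/\sqrt n)\mathbb B$. For large $C_1$, we conclude that

$$u_j\in\mathcal U,\qquad u_j(x^*)\le M.\tag{9}$$

*Step 2: The releases are accurate.* Fix $j\ne i$. Since $1/T\le\sigma_j\le\delta$, we have $0\le K_j\le C\ell$. Also, $\sigma_j\le\delta h_j^n$.

The grids are nested, so $I_kI_{k-1}=I_{k-1}$ and

$$I_{K_j}\hat u_j=\sum_{k=0}^{K_j}I_k(\hat u_j-I_{k-1}\hat u_j).$$

Thus $w_j-\hat u_j$ is the sum of the interpolated noise tables. The table at level $k$ has at most $C2^{kn}$ entries, and interpolation does not increase the maximum norm. Using the sensitivities from Sec. V and $n\ge2$, we obtain

$$\sup_Q|w_j-\hat u_j|\le C\rho_j\ell\sum_{k=0}^{K_j}(2^{kn}+\ell)4^{-k}\le C\sigma_jh_j^{2-n}\le C\delta h_j^2.$$

By (8), $\sup_Q|\hat u_j-u_j|\le C\tau$. By (9) and Lemma 4(i), some pair therefore has score at most $C(\tau+\delta h_j^2)$. The exponential mechanism adds at most

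$$C\rho_jh_j^2(h_j^{-n}+\ell)\le C\delta h_j^2.$$

The error of $g_j$ is at most $C(\tau+\sigma_j)\le C(\tau+\delta h_j^2)$. Consequently, with $\zeta_j=C_2(\tau+\delta h_j^2)$,

$$\phi_j^--\zeta_j\le u_j\le\phi_j^++\zeta_j\ \text{ on }\mathbb B,\qquad \|A^\top(g_j-\nabla f_j(c))\|\le\zeta_j.\tag{10}$$

The constant $C_2$ does not depend on $C_1$, because the size of $\mathcal F_\eta$ does not depend on $M$. Since $\tau\le\delta$, taking $C_1\ge2C_2$ ensures $\zeta_j\le M$. Then (9) and (10) give $\phi_j^-(x^*)\le2M<3M$.

*Step 3: Comparison of the minimizers.* Put $\eta=\max_{j\ne i}h_j^2\le1$. By (8) and (10),

$$G(x)\le H(x)+C(\tau+\delta\eta)\qquad(x\in\mathbb B).$$

Lemma 4(iii) gives, for $j\ne i$,

$$\phi_j^+((1-\eta)x^*)\le u_j(x^*)+\zeta_j+2M\eta.$$

Also, $u_i((1-\eta)x^*)\le u_i(x^*)$, since $u_i$ is convex, nonnegative, and zero at the origin. Together with (8), (10), and $\|p\|\le C\delta$, these bounds yield

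$$H(\hat x)\le H((1-\eta)x^*)\le G(x^*)+C(\tau+\delta\eta).$$

The excess risk is therefore at most

$$C(\tau+\delta\eta)\le C\tau+C\delta^{1-2/n}(\rho_{-i}\ell^2)^{2/n}.$$

Finally, $\delta\le C\ell^2(T^{-1/2}+\rho_{-i}+\rho_i)$. Subadditivity of $x^{1-2/n}$ and the weighted arithmetic–geometric mean inequality give the bound $C\ell^2R_i^{\rm c}$. □

### E. Proof of Theorem 3

We first record what the transcript can reveal. The proof uses the product structure of communication protocols, as in [10].

**Lemma 5.** *Give the agents independent labels $U_j$ with finitely many values. Given the labels, let each data point of agent $j$ independently equal a special point $\xi_j(U_j)$ with probability $p_j$, and a fixed null point otherwise. Then, under any LDP algorithm, the agents' triples (label, data, seed) are independent given $\Pi_T$. Moreover, almost surely,*

$$\mathbb P[U_j=u\mid\Pi_T]\le e^{3\epsilon_jp_jT}\,\mathbb P[U_j=u].$$

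*The same holds if $p_jT$ is an integer and exactly the first $p_jT$ points are special.*

*Proof.* The triples are initially independent. Given the earlier messages, the next message is a function of the sender's triple alone. Conditioning on it therefore preserves independence.

The same induction, with the datasets $\mathcal S^j$ fixed, shows that the conditional law of each message depends on the datasets only through the sender's. By privacy, every transcript law has a density relative to the law under all-null data. This density thus factors as $\prod_jq_j(\pi,\mathcal S^j)$, with $q_j=1$ on the null dataset.

The factor $q_j$ is the density when only agent $j$'s dataset is changed. If that dataset has $N_j$ special points, repeated use of Definition 1 gives $e^{-\epsilon_jN_j}\le q_j\le e^{\epsilon_jN_j}$.

The likelihood of the label $u$ is proportional to the average of $q_j$ over datasets with that label. This average is at least $\mathbb Ee^{-\epsilon_jN_j}\ge e^{-\epsilon_jp_jT}$. It is at most

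$$\mathbb Ee^{\epsilon_jN_j}\le e^{(e^{\epsilon_j}-1)p_jT}\le e^{2\epsilon_jp_jT}.$$

Both bounds hold for binomial and for deterministic $N_j$. Bayes' rule finishes the proof. □

In each construction below, $\lambda\in(0,1]$, and the null point has loss $l_0(\theta)=\frac\lambda4\|\theta\|^2$. Agents not mentioned receive only null points. We bound the average excess risk over random labels, which gives the same bound for some fixed labels. The constant $c_m>0$ may decrease between occurrences.

*Step 1: The interaction of the budgets.* Suppose $\rho_{-i}\le\rho_i$, and choose $j\ne i$ with $\rho_j=\rho_{-i}$. For $\lambda\in[\rho_i,1]$, set

$$r=\frac{\rho_i}{m\lambda}\le\frac12,\qquad h=\frac r{1000}\Big(\frac{\rho_j}\lambda\Big)^{1/n}.$$

Let $\mathcal Z$ be a maximal $2h$-separated subset of $r\mathbb B$. Comparing volumes gives

$$N=|\mathcal Z|\ge\Big(\frac r{2h}\Big)^n=500^n\frac\lambda{\rho_j}.\tag{11}$$

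Agent $i$'s label is a uniform location $z\in\mathcal Z$. Agent $j$'s label is an independent uniform sign table $s\in\{-1,1\}^{\mathcal Z}$.

Define $\varphi(x)=\frac18x_1(1-\|x\|^2)_+^2$. Its gradient is continuous, vanishes outside the open unit ball, and equals $e_1/8$ at zero. At radius $a<1$, its Hessian has norm at most

$$\tfrac18\big(12a(1-a^2)+8a^3\big)\le1.$$

The summands of

$$\psi_s(\theta)=h^2\sum_{y\in\mathcal Z}s_y\,\varphi\Big(\frac{\theta-y}h\Big)$$

are supported on balls with disjoint interiors. Hence $\psi_s$ is $1$-smooth, $\|\nabla\psi_s\|\le h$, and $\nabla\psi_s(y)=s_yhe_1/8$ for $y\in\mathcal Z$.

Put $\Lambda=\lambda/2+\lambda/(4m)$. The special points are as follows.

- Agent $i$ receives the loss $l_0(\theta)-\frac{m\Lambda}{\rho_i}\langle z,\theta\rangle$ with probability $\rho_i$.
- Agent $j$ receives the loss $l_0(\theta)+\frac18\|\theta\|^2+\frac14\psi_s(\theta)$ with probability $\lambda$.

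These losses are convex and $1$-smooth, and their gradients at zero have norm at most one. Up to an additive constant,

$$F(\theta)=\frac\Lambda2\|\theta-z\|^2+\frac\lambda{4m}\psi_s(\theta),\qquad \nabla F(z)=\frac{\lambda h}{32m}s_ze_1.$$

The function $F$ is $\lambda/2$-strongly convex and $\lambda$-smooth. Thus $\|\theta^*-z\|\le h/(16m)$, and $\theta^*\in\mathbb B$.

If $s_z\langle e_1,\theta-z\rangle\ge0$, then convexity and smoothness give

$$F(\theta)-F(\theta^*)\ge F(z)-F(\theta^*)\ge\frac{\|\nabla F(z)\|^2}{2\lambda}\ge c_m\lambda h^2.\tag{12}$$

An accurate iterate therefore requires agent $i$ to guess the sign $s_z$.

Let $\beta_y=\mathbb E[s_y\mid\Pi_T]$. By Lemma 5, the posterior law of $s$ has relative entropy at most $3\epsilon_j\lambda T\le3n\lambda/\rho_j$ with respect to the uniform law. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By Pinsker's inequality, the marginal at $y$ contributes at least $\beta_y^2/2$. Hence

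$$\sum_{y\in\mathcal Z}\beta_y^2\le\frac{6n\lambda}{\rho_j}.$$

Lemma 5 also gives $\mathbb P[z=y\mid\Pi_T]\le e^{3n}/N$. With (11),

$$\mathbb E\beta_z^2\le\frac{e^{3n}}N\cdot\frac{6n\lambda}{\rho_j}\le6n\Big(\frac{e^3}{500}\Big)^n\le\frac14.$$

Given $\Pi_T$, the table $s$ is independent of $z$ and of agent $i$'s data and seed. Any guess of $s_z$ based on these quantities is therefore wrong with probability at least $(1-\mathbb E|\beta_z|)/2\ge1/4$.

Apply this to the guess $-\operatorname{sign}\langle e_1,\theta_T^i-z\rangle$, with $\operatorname{sign}0=1$. A wrong guess implies (12), so

$$\mathbb E[F(\theta_T^i)-F(\theta^*)]\ge c_m\frac{\rho_i^2}\lambda\Big(\frac{\rho_{-i}}\lambda\Big)^{2/n}.\tag{13}$$

*Step 2: A single budget.* Fix an agent $k$ and $\lambda\in[\rho_k,1]$. Put $r=\rho_k/(m\lambda)$ and $h=r/1000$. Let $z$ be uniform on a $2h$-separated subset of $r\mathbb B$ with at least $500^n$ points.

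With probability $\rho_k$, agent $k$ receives the loss $l_0(\theta)-\frac{m\lambda}{2\rho_k}\langle z,\theta\rangle$. Then $F(\theta)=\frac\lambda4\|\theta-z\|^2$ up to a constant, and Assumption 1 holds.

By Lemma 5, every value of $z$ has posterior probability at most $(e^3/500)^n<1/2$. An estimate that is independent of $z$ given $\Pi_T$ is therefore at distance at least $h$ from $z$ with probability at least $1/2$. Its expected excess risk is at least

$$c_m\rho_k^2/\lambda.\tag{14}$$

This applies to $\theta_T^i$ for every $k\ne i$. It applies to estimates based on the transcript for every $k$.

*Step 3: Sampling error.* Put $a=1/(4\sqrt T)$ and let $\lambda\in[a,1]$. Agent 1 receives the loss $l_0(\theta)-\xi\langle e_1,\theta\rangle$, where $\xi\in\{-1,1\}$ has mean $a$ or $-a$. The corresponding minimizers are $\pm\frac{2a}{m\lambda}e_1\in\mathbb B$.

The relative entropy between the two sample laws is at most $3Ta^2=3/16$, so their total variation distance is below $1/2$. Under equal prior weights, any estimate fails to have a first coordinate of the correct sign with probability at least $1/4$. On that event, its excess risk is at least $a^2/(m^2\lambda)$. Its expected excess risk is thus at least

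$$c_m/(\lambda T).\tag{15}$$

*Step 4: Conclusion.* Take $\lambda=1$ in (13)–(15). Then $F$ is $1/2$-strongly convex and $1$-smooth. Both $\|\theta-\theta^*\|^2$ and $\|\nabla F(\theta)\|^2$ are therefore at least $F(\theta)-F(\theta^*)$. The three bounds give the squares of the three terms of $R_i^{\rm sc}$.

For the convex case, take $\lambda=\rho_i$ in (13), $\lambda=\rho_k$ in (14), and $\lambda=a$ in (15). This gives the three terms of $R_i^{\rm c}$.

If $\rho_i<\rho_{-i}$, Step 1 is not needed, because the last term of each rate is at most $\rho_{-i}$. Let the data domain be the union of the finite domains used above. Choosing the construction with the largest bound proves (i) and (ii). Part (iii) follows from (15) and from (14) with $\rho_k=\rho$. □

## References

[1] Z. Chen and Y. Wang, "Local differential privacy for decentralized online stochastic optimization with guaranteed optimality and convergence speed," *IEEE Trans. Autom. Control*, 2025.

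[2] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *Proc. ICLR*, 2023.

[3] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," arXiv:2407.09690, 2024.

[4] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755, 2024.

[5] A. Auddy, T. T. Cai, and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

[6] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *Proc. ITCS*, 2014.

[7] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *Proc. STOC*, 2014.

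[8] P. Kairouz, S. Oh, and P. Viswanath, "Secure multi-party differential privacy," in *Adv. Neural Inf. Process. Syst.*, 2015.

[9] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, and J. Ullman, "Privacy in metalearning and multitask learning: Modeling and separations," arXiv:2412.12374, 2024.

[10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

[11] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[12] A. Smith, A. Thakurta, and J. Upadhyay, "Is interaction necessary for distributed private learning?" in *Proc. IEEE Symp. Secur. Privacy*, 2017.

[13] D. Wang, M. Gaboardi, and J. Xu, "Empirical risk minimization in non-interactive local differential privacy revisited," in *Adv. Neural Inf. Process. Syst.*, 2018.

[14] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," in *Proc. SODA*, 2019.

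[15] Y. He, R. Vershynin, and Y. Zhu, "Algorithmically effective differentially private synthetic data," in *Proc. COLT*, 2023.

[16] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *Proc. ICML*, 2023.

[17] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[18] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, pp. 211–407, 2014.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[20] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, pp. 393–398, 1976.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
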